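# A short primal proof of convergence for learning docking potentials with clustering

Claude

*Autonomous unpublished manuscript*

Ravikant and Elber learn a protein docking potential by repeatedly adding violated inequalities to a quadratic program with one slack variable per cluster of decoys. Their convergence theorem bounds the number of iterations and the final cost in terms of the optimal cost and a number $K$ that measures the overlap of two clusterings. A short proof of both bounds is given, with the same constants and without duality. As in their proof, the quadratic programs are solved exactly, and the iterations counted are those that add an inequality violated by more than the tolerance. The estimate $K<4^8$ is also proved, for every cluster radius. Their separate estimate $K\le 4^6$, whose published derivation has a gap, is neither used nor recovered.

## INTRODUCTION

A docking potential should score the native geometry of a protein complex above the incorrect ones. Each incorrect geometry, or decoy, gives a linear inequality on the parameters of the potential. There are too many inequalities to list, so they are generated as needed. Ravikant and Elber [1] do this in the manner of the structural support vector machine (SVM) [2], except that nearby decoys share a slack variable. Their main theorem shows that the procedure converges, even though its clusters are formed greedily and may differ from the best ones.

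The proof in Ref. 1 passes to the dual quadratic program. It imports from Ref. 2 a lower bound on the improvement of the dual objective, and extends that bound to a program that acquires new slack variables as it runs. The imported bound carries most of the difficulty.

In the present paper we work only with the objective that the algorithm minimizes. After a violated inequality is added, the parameters must move or a slack must grow. Each response has a cost, and completing one square turns the two costs into the two terms of the iteration bound. No lemma of Ref. 1 or Ref. 2 is assumed.

We begin with the learning problem and the algorithm. We then bound the overlap between clusterings, review earlier arguments, and prove the convergence theorem. Appendix A treats two points where the published formulation needs care.

## ALGORITHM FOR LEARNING THE POTENTIAL

There are $n$ complexes. Complex $i$ has a native transformation $\tau_i$ in the space $SE3$ of rigid transformations. A *decoy* is a pair $x=(i,\tau)$ with $\tau\ne\tau_i$; the range of $\tau$ may also be restricted to any subset, such as a grid. Let $f_i(\tau)$ be the feature vector and $\Delta(\tau_i,\tau)\ge0$ the dissimilarity from the native structure. The violation of $x$ at the parameter vector $P$ is

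$$V_x(P)=\Delta(\tau_i,\tau)\,\bigl(1-P\cdot[f_i(\tau_i)-f_i(\tau)]\bigr).$$

As in Ref. 1, let $\bar\Delta$ and $\bar R$ be finite upper bounds on $\Delta(\tau_i,\tau)$ and $\|f_i(\tau_i)-f_i(\tau)\|_1$. Put $B=\bar\Delta\bar R$. The Euclidean norm $|\cdot|$ is at most the 1-norm, so

$$|V_x(P)-V_x(Q)|\le B\,|P-Q|. \tag{1}$$

A transformation is a pair $(t,u)$ of a translation and a rotation. For a fixed scale $L>0$, distances are measured by

$$\Theta\bigl((t,u),(t',u')\bigr)^2=|t-t'|^2+L^2\|u-u'\|^2,$$

where $\|\cdot\|$ is the Frobenius norm. (The square on this norm is missing from the definition in Ref. 1, but is present in its calculations.)

Fix a radius $\varepsilon>0$ and a penalty $C>0$, and write $c=C/n$. A *clustering scheme* $\Pi$ divides the decoys of each complex into clusters, each contained in an $\varepsilon$-ball. The learning problem is to minimize, over $(P,\eta,\Pi)$, the cost

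$$\tfrac12|P|^2+c\sum_{H\in\Pi}\eta_H\qquad\text{subject to}\quad \eta_H\ge0,\quad \eta_H\ge V_x(P)\quad(x\in H\in\Pi). \tag{2}$$

### Algorithm description

The algorithm keeps a finite set of decoys, divided into *working clusters*. An incoming decoy joins a working cluster of its complex whose center is within distance $\varepsilon$. If there is none, the decoy becomes the center of a new cluster. The centers belonging to one complex are therefore more than $\varepsilon$ apart. Decoys are never removed or reassigned.

For given $P$, the smallest admissible slack of a working cluster $G$ is

$$\eta_G(P)=\max\bigl(\{0\}\cup\{V_x(P):x\in G\}\bigr).$$

This function is convex, and it is $B$-Lipschitz by Eq. (1). For a cluster that has not yet been opened we set $\eta_G=0$. Solving the current quadratic program means finding the unique minimizer of

$$F(P)=\tfrac12|P|^2+c\sum_G\eta_G(P). \tag{3}$$

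Given a tolerance $\upsilon>0$, the algorithm runs as follows.

1. Cluster any finite initial set of decoys by the rule above, and let $P$ minimize $F$.
2. Select a finite batch of decoys and assign them to clusters. Call the iteration *productive* if some decoy $x$, assigned to a cluster $G$, satisfies
$$V_x(P)>\eta_G(P)+\upsilon, \tag{4}$$
where $\eta_G$ is the slack function before the batch is added.
3. If the iteration is productive, add the batch, minimize the new $F$ exactly, and return to step 2. Otherwise output $P$.

Ref. 1 selects the largest violations found by a docking search. Our proof allows any selection rule. It also allows the run to add unproductive batches and continue, as the pseudocode of Ref. 1 may do (Appendix A). In all cases it is the productive iterations that are counted.

### The covering number

**Definition.** A number $K\ge1$ is a *covering number* for a run of the algorithm and a scheme $\Pi^*$ if no cluster of $\Pi^*$ ever meets more than $K$ working clusters.

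This intersection count is the one introduced in Ref. 1 for comparing two schemes and used in its convergence proof. (That paper also words a definition in terms of subcovers, but its proof needs the intersection count.) The next theorem serves only to show that an absolute constant can be used for $K$.

**Theorem 1.** *For all $\varepsilon,L>0$, every run and every scheme, $5^6(\pi/2)^3$ is a covering number. This number is less than $4^8$.*

*Proof.* The centers of the working clusters that meet a given $\varepsilon$-ball are more than $\varepsilon$ apart, and lie within $2\varepsilon$ of its center $(t_0,u_0)$. The isometry $(t,u)\mapsto(t-t_0,uu_0^{-1})$ lets us take $(t_0,u_0)=(0,I)$.

Write each rotation as $u=e^A$, with $A$ skew-symmetric and rotation angle $\theta\in[0,\pi]$. Then

$$\|A\|=\sqrt2\,\theta\le\tfrac\pi2\sqrt8\,\sin\tfrac\theta2=\tfrac\pi2\|u-I\|,\qquad \|e^A-e^{A'}\|\le\|A-A'\|.$$

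The second inequality holds because $e^A-e^{A'}=\int_0^1e^{rA}(A-A')e^{(1-r)A'}dr$ and the exponentials are orthogonal.

Thus the centers give points $(t,LA)$ of six-dimensional Euclidean space that are more than $\varepsilon$ apart and lie in $2\varepsilon E$, where

$$E=\{(t,w):|t|^2+(2/\pi)^2\|w\|^2\le1\}.$$

The ellipsoid $E$ contains the unit ball and has $(\pi/2)^3$ times its volume. The balls of radius $\varepsilon/2$ about our points are disjoint and lie in $\frac52\varepsilon E$. Comparing volumes gives the bound. ∎

### Summary of previous work

The constants in the proposition below come from Proposition 16 of Tsochantaridis *et al.* [2], which is proved by a line search in the dual program. The later Frank–Wolfe analysis of structural SVMs [3] also works in the dual.

Primal arguments are known for related algorithms. Analyses of the null steps of proximal bundle methods combine the quadratic growth of a regularized model with a bound on how fast a cut can vary. See Liang and Monteiro (Sec. 4 of Ref. 4), Díaz and Grimmer (Lemma 5.2 of Ref. 5), and Lin and Zhang (Sec. 4.2 of Ref. 6). These are the closest precedents for our argument, and we take that idea from them. They model a single fixed objective and track an optimality gap. Large-margin coresets have also been analyzed directly [7].

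Here the objective gains new terms during the run. We apply the bundle idea to the slack of a single cluster, and need no aggregate cut or recurrence. The comparison of two clusterings in Theorem 2 is the argument of Ravikant and Elber, written as a double count. The use of the exponential map in packing estimates, as in Theorem 1, is classical; see Szarek [8].

### Convergence with clustering

Put

$$M=\max\left\{\frac{2}{c\,\upsilon},\ \frac{8B^2}{\upsilon^2}\right\}.$$

**Proposition.** *A productive iteration raises $\min F$ by more than $1/M$.*

*Proof.* Let $P$ minimize $F$, let $x$ and $G$ satisfy Eq. (4), and use primes for quantities after the iteration. Define the movement of the parameters and the growth of the slack by

$$d=|P'-P|,\qquad s=\eta'_G(P')-\eta_G(P')\ge0 .$$

The slack functions are convex, so for $0<\lambda<1$,

$$F(P)\le F\bigl((1-\lambda)P+\lambda P'\bigr)\le(1-\lambda)F(P)+\lambda F(P')-\tfrac12\lambda(1-\lambda)d^2 .$$

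Subtracting $F(P)$, dividing by $\lambda$ and letting $\lambda\to0$ gives $F(P')\ge F(P)+d^2/2$. Adding decoys lowers no slack function, so $F'(P')\ge F(P')+cs$. Together these give

$$\min F'-\min F\ \ge\ cs+\tfrac12d^2. \tag{5}$$

Both $V_x$ and $\eta_G$ are $B$-Lipschitz. Hence, by Eq. (4),

$$s\ \ge\ V_x(P')-\eta_G(P')\ >\ \upsilon-2Bd\ \ge\ \frac\upsilon2-\frac{2B^2d^2}{\upsilon},$$

where the last step is $(\upsilon-2Bd)^2\ge0$. Rearranging and using Eq. (5),

$$1<\frac{2}{c\,\upsilon}\cdot cs+\frac{8B^2}{\upsilon^2}\cdot\frac{d^2}{2}\ \le\ M\,(\min F'-\min F).\qquad∎$$

**Theorem 2** (the convergence theorem of Ravikant and Elber). *Let $(P^*,\eta^*,\Pi^*)$ be an optimal solution of problem (2), or any feasible one, with finite cost $\sigma^*$. Let $K$ be a covering number for the run and $\Pi^*$. For every $\upsilon>0$, the run has at most*

$$K\times\max\left\{\frac{2n\sigma^*}{C\upsilon},\ \frac{8\bar\Delta^2\bar R^2\sigma^*}{\upsilon^2}\right\} \tag{6}$$

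*productive iterations. In particular, the algorithm of steps 1–3 terminates. At every stage, including the last, its cost satisfies $\min F\le K\sigma^*$.*

*Proof.* Each decoy $x$ in a working cluster $G$ lies in some $H\in\Pi^*$, and $V_x(P^*)\le\eta_H^*$. Since the $\eta^*_H$ are nonnegative,

$$\eta_G(P^*)\le\sum_{H:\,H\cap G\ne\emptyset}\eta_H^* .$$

When we sum over $G$, each $H$ occurs at most $K$ times. Therefore, at every stage,

$$0\le\min F\le F(P^*)\le\tfrac12|P^*|^2+Kc\sum_H\eta_H^*\le K\sigma^*. \tag{7}$$

The value $\min F$ never decreases, and each productive iteration raises it by more than $1/M$. There are thus at most $MK\sigma^*$ such iterations, which is the number in Eq. (6). ∎

## DISCUSSIONS

The proof of Theorem 2 rests on a convexity inequality, a Lipschitz estimate, a completed square and a double count. It dispenses with the dual program, its multipliers, strong duality, and the line search with its separate cases. New clusters need no separate treatment, because an unopened cluster is one whose slack function is zero.

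The argument also explains the form of Eq. (6). The first term comes from absorbing a violation in a slack, and the second from removing it by a change of parameters. Equation (7) shows that the factor $K$ is needed only on the slack part of $\sigma^*$.

Theorem 2 has the same dependence on $K$ as the published theorem, so any valid bound on the overlap can be inserted into it. The bound proved here is $4^8$. We leave open whether $4^6$ is valid.

## APPENDIX A: TWO POINTS IN THE PUBLISHED FORMULATION

Nothing in this appendix is used in the proofs above.

### The tolerance for new clusters

Step 8.2 of the pseudocode in Ref. 1 applies test (4) to existing clusters, but opens a new cluster for any positive violation. The convergence proof there assigns every iteration a gain determined by $\upsilon$, and so treats every iteration as productive.

Some such convention is necessary. Take one complex with $m$ decoys more than $2\varepsilon$ apart, with $\Delta=1$ and with the standard basis vectors of $\mathbb R^m$ as feature differences. Start from the empty set and select one most violated decoy at a time. Decoys not yet added have violation 1, and those already added have smaller violation. The literal pseudocode therefore makes $m$ additions for every $\upsilon$. But $K=1$ and $\sigma^*\le m/2$, so Eq. (6) tends to zero as $\upsilon$ grows.

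For the literal pseudocode, Theorem 2 bounds all iterations that add constraints, except those that only open clusters with violations at most $\upsilon$.

### The numerical value of the covering number

The derivation of $K\le4^6$ in Ref. 1 places disjoint balls of radius $\varepsilon/2$ at centers within $2\varepsilon$ of a point. It then bounds their total volume by that of a ball of radius $2\varepsilon$. However, the small balls can reach out to radius $5\varepsilon/2$.

In the Euclidean plane the same step would give a bound of $4^2=16$, which is false. Take the origin, the six points at radius 1 and angles that are multiples of $60^\circ$, and the twelve points at radius $2\cos15^\circ$ and angles that are odd multiples of $15^\circ$. Their mutual distances are at least 1. After scaling by $1.01\varepsilon$, these 19 points are more than $\varepsilon$ apart and lie within $1.96\varepsilon$ of the origin.

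This example invalidates the step, but does not decide the claimed value for $SE3$. The Euclidean packing problem is closely related to the best constant in the Besicovitch covering theorem [9, 10].

---

[1] D. V. S. Ravikant and R. Elber, "Energy design for protein-protein interactions," J. Chem. Phys. **135**, 065102 (2011).

[2] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun, J. Mach. Learn. Res. **6**, 1453 (2005).

[3] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, "Block-coordinate Frank-Wolfe optimization for structural SVMs," arXiv:1207.4747.

[4] J. Liang and R. D. C. Monteiro, "A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes," arXiv:2003.11457.

[5] M. Díaz and B. Grimmer, "Optimal convergence rates for the proximal bundle method," arXiv:2105.07874.

[6] Z. Lin and Z. Zhang, "Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration," arXiv:2609.11480.

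[7] S. Har-Peled, D. Roth, and D. Zimak, "Maximum margin coresets for active and noise tolerant learning," in *Proceedings of the International Joint Conference on Artificial Intelligence* (2007).

[8] S. J. Szarek, "Metric entropy of homogeneous spaces," arXiv:math/9701213, Lemma 4.

[9] Z. Füredi and P. A. Loeb, Proc. Am. Math. Soc. **121**, 1063 (1994).

[10] J. M. Sullivan, J. Geom. Anal. **4**, 219 (1994).
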